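# Eighth Moments Certify Weak-$^*$ Mixing of Granular Random Walks on the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test of uniformity for a random walk on a compact group effectively examines a few low frequencies, whereas mixing involves all of them. This paper shows that on $O(n)$, for large $n$, one fixed degree suffices for a broad class of walks.

Call a walk *granular* if its step is a product of independent factors, and any two values $x,x'$ of one factor satisfy $\operatorname{tr}(x^Tx')\ge 2n/3$. Arbitrary deterministic matrices, random signs, uniform permutations, plane rotations and reflections can be combined freely. If a granular walk has spectral gap $\gamma$ on the eighth tensor power, then its gap on polynomials of degree $t$ is at least $c\gamma/(\log n\,\log^6t)$, where $c$ is an absolute constant. No continuity, symmetry or arithmetic condition is imposed, and the degree eight cannot be lowered. The number $\gamma$ can be estimated from $O(\gamma^{-2}\log n)$ sampled steps, and a granular walk mixes in Wasserstein distance, up to its determinant, within $O(\gamma^{-1}n^2\log^8n)$ steps.

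For steps invariant under signed permutations, $\gamma$ is comparable to a single explicit fourth-moment statistic. For steps containing $m$ uniform angles in orthogonal directions, the total variation mixing time is $O(n^2\log(n/\gamma)/(m\gamma))$. In particular, the sampler of Jones, Osipov and Rokhlin mixes in total variation in $O(n\log n)$ sweeps; $n/2$ sweeps are known to be necessary.

## 1. Introduction

Fast randomized algorithms often replace a uniform orthogonal matrix by a product of cheap random factors. The generator of Jones, Osipov and Rokhlin (2011) is one example, and iterated randomized Hadamard transforms are another. Such products are hard to analyze one at a time. Sepehri (2019) therefore proposed to diagnose their weak-$^*$ mixing statistically, using goodness-of-fit tests built from the representations of the group.

This proposal raises a basic question: what has been learned when a sampler passes? A test of this kind has appreciable power only at low frequencies, and a walk could conceivably equilibrate there while a function of high degree stays almost invariant. General results are discouraging. Nonparametric testing needs a sample size exponential in the dimension (Arias-Castro, Pelletier and Saligrama, 2018), and diagnosing the convergence of a general Markov chain is computationally hard (Bhatnagar, Bogdanov and Mossel, 2011).

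This paper proves that no such slow function exists when the randomness of the sampler enters through small independent factors. The rate of convergence in degree eight then determines the rate in every degree, up to logarithms. The result is stated in section 1.1 and compared with earlier work in section 2. Section 3 turns it into a test, and section 4 proves it. Mixing times are bounded in section 5. Section 6 treats samplers with random signed permutations, including that of Jones, Osipov and Rokhlin.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $n\ge n_0$ for a sufficiently large absolute constant $n_0$.

### 1.1. Granular Random Walks

Let $\mu$ be a probability measure on $O(n)$, and let $X_k=g_k\cdots g_1$ be the walk with independent steps of law $\mu$. For a unitary representation $\pi$, put $\widehat\mu(\pi)=\mathbb E\,\pi(g_1)$. An irreducible representation has *degree at most $t$* if it occurs in $(\mathbb C^n)^{\otimes k}$ for some $k\le t$. Define

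$$\operatorname{gap}_t=1-\max\{\|\widehat\mu(\pi)\|:\ \pi\text{ irreducible of degree at most }t,\ \dim\pi>1\},$$

where $\|\cdot\|$ is the operator norm. The condition $\dim\pi>1$ excludes the trivial representation and the determinant, so walks on $SO(n)$ are covered too. The quantity to be tested is

$$\gamma=1-\big\|\mathbb E\,g_1^{\otimes 8}-\Pi_8\big\|,$$

where $\Pi_8$ is the Haar expectation of $g^{\otimes8}$. Write $\tau(h)=\operatorname{tr}(h)/n$ and $E_{ab}=e_ae_b^T-e_be_a^T$.

**Definition 1.1.** The measure $\mu$ is *granular* if it is a finite convolution of probability measures, each of which satisfies $\tau(x^Tx')\ge2/3$ for all $x,x'$ in its support.

The measure $\mu$ *has $m$ orthogonal angles* if a step can be written as

$$g=S_0\,e^{\theta_1E_{12}}\,S_1\cdots e^{\theta_mE_{12}}\,S_m$$

in such a way that the matrices $(\partial g/\partial\theta_i)g^{-1}$ are always pairwise orthogonal for the trace inner product. Here the $\theta_i$ are independent and uniform on $[0,2\pi)$, and they are independent of the random tuple $(S_0,\dots,S_m)\in O(n)^{m+1}$. For $m=1$ the orthogonality condition is empty.

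The number of factors in a granular measure is unrestricted and does not enter any bound below.

**Theorem 1.2.** Let $n\ge n_0$ and $t\ge8$.

(a) If $\mu$ is granular, then
$$\frac{c\,\gamma}{\log n\,\log^6t}\le\operatorname{gap}_t\le\gamma .$$

(b) If $\mu$ is granular and has one angle, then $\operatorname{gap}_t\ge c\gamma/\log^7n$, uniformly in $t$.

(c) Let $\mu$ be arbitrary and $p,\eta>0$. If some coupling $(g,g')$ of $\mu$ with itself satisfies $\mathbb P\big(2/3\le\tau(g^Tg')\le1-\eta\big)\ge p$, then
$$\operatorname{gap}_t\ge\frac{c\,\eta^2}{\log^6t}\,\min\Big\{p,\frac{\gamma}{\log n}\Big\}.$$

### 1.2. Benchmark Examples

Every deterministic factor satisfies the condition in Definition 1.1. So does every random factor $x$ with $\operatorname{rank}(x-I)\le n/12$, because then $x^Tx'-I$ has rank at most $n/6$.

1. *Rotations and reflections.* Kac's walk and the product of random reflections are granular. They remain so when the planes, angles or directions have arbitrary laws, including finitely supported ones.

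2. *Randomized transforms.* A diagonal matrix of independent signs is granular. So is a uniform permutation, which is a product of independent transpositions $(j\ U_j)$ with $U_j$ uniform on $\{1,\dots,j\}$. These may be interleaved with any fixed orthogonal matrices.

3. *The Jones–Osipov–Rokhlin sampler.* A *sweep* is $QP$, where $P$ is a uniform permutation matrix and
$$Q=e^{\theta_{n-1}E_{n-1,n}}\cdots e^{\theta_1E_{12}}$$
has independent uniform angles. The output $\Theta$ is a product of $M$ independent sweeps, with one fixed Fourier-type orthogonal matrix inserted among them. A sweep is granular.

4. *Sets containing a reflection.* Let $\mu$ be uniform on a finite set $S$ that contains $I$ and one reflection, the other elements being arbitrary. Part (c) applies with $p=1/|S|$ and $\eta=2/n$.

## 2. Some Related Results

The closest earlier result is Theorem 6 of Varjú (2013). For each compact connected semisimple Lie group, it gives $\operatorname{gap}_t\ge c\operatorname{gap}_{t_0}/\log^At$ for every measure, with $A\le2$. The constants $c$ and $t_0$ depend on the group in an unspecified way. Earlier bounds of this type come from the Solovay–Kitaev argument (Dawson and Nielsen, 2006) and from Dolgopyat (2002).

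Słowik and Sawicki (2023) obtained explicit constants for the projective unitary group, under an extra condition on the generators. Their $t_0$ exceeds $n^{7/2}$. Theorem 1.2 needs a hypothesis on $\mu$ and has a larger power of $\log t$ than Varjú's bound. In exchange, $t_0=8$ in all large dimensions, and the dimension costs only a factor $\log n$.

A gap uniform in $t$ is known for dense subgroups with algebraic entries (Bourgain and Gamburd, 2012; Benoist and de Saxcé, 2016), with no control in $n$. Bounds uniform in both $n$ and $t$ are known for particular walks with continuous gates (Baer and Haah, 2026; Dong and Fan, 2026).

For closed subgroups, the role of the eighth moment is the subject of Larsen's conjecture (Katz, 2004). Guralnick and Tiep (2005) proved it using the classification of finite simple groups. Theorem 1.2 is a quantitative analogue for measures, and its proof does not use the classification.

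For the Jones–Osipov–Rokhlin sampler, Sepehri (2026) proved mixing in Frobenius Wasserstein distance after $O(n\log n)$ sweeps, and singularity before $n/2$ sweeps. Corollary 6.3 gives the upper bound in total variation. For Kac's walk itself, total variation bounds sharper than the general Theorem 5.2 are in Pillai and Smith (2026), Liu (2026) and Jiang (2026).

Several ideas below are borrowed.

- Shrinking an element by commutators with random conjugates combines the Solovay–Kitaev argument with the method of Babai, Beals and Seress (2004) for permutation groups.
- Haah, Liu and Tan (2025) compare a walk with the Casimir operator through second moments. Related Casimir inequalities appear in arXiv:2612.39543.
- The projections in section 5.2 are those of the couplings of Oliveira (2009) and Sepehri (2026).
- Passing from Fisher information to entropy along the heat flow is a standard device; see Carlen, Lieb and Loss (2004).

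## 3. A Test Based on Eighth Moments

Granularity can be read off from the description of a sampler, so only $\gamma$ has to be estimated. Given independent steps $g_1,\dots,g_N$, define

$$\widehat\gamma_N=1-\Big\|\frac1N\sum_{i=1}^Ng_i^{\otimes8}-\Pi_8\Big\|.$$

**Proposition 3.1.** For every $\mu$ and $0<x\le1$,
$$\mathbb P(|\widehat\gamma_N-\gamma|\ge x)\le2n^8e^{-Nx^2/4}.$$

*Proof.* The matrices $Z_i=g_i^{\otimes8}-\mathbb Eg_i^{\otimes8}$ are independent and centered. They satisfy $\|Z_i\|\le2$, $\mathbb EZ_iZ_i^T\preceq I$ and $\mathbb EZ_i^TZ_i\preceq I$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge Nx\Big)\le 2n^8\exp\Big(-\frac{Nx^2}{2+4x/3}\Big).$$
Finally, $|\widehat\gamma_N-\gamma|\le\|\sum_iZ_i\|/N$. ∎

Take $N=\lceil4x^{-2}\log(2n^8/\alpha)\rceil$, and let the sampler pass if $\widehat\gamma_N\ge2x$. It passes with probability at most $\alpha$ when $\gamma\le x$, and with probability at least $1-\alpha$ when $\gamma\ge3x$. For a granular sampler, a pass therefore certifies at level $\alpha$ that $\operatorname{gap}_t\ge cx/(\log n\log^6t)$ for all $t\ge8$ simultaneously. The statistic can be computed in polynomial time, although the exponent is large. Section 6 gives a cheap substitute for samplers with signed permutations.

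**Remark 3.2.** The degree eight cannot be lowered. Let $n\ge8$ be a power of two. The real Clifford group is a finite subgroup of $O(n)$ whose invariant tensors are spanned by those attached to binary self-dual codes (Nebe, Rains and Sloane, 2001). In orders below eight these are exactly the invariants of $O(n)$.

The group is generated by the matrices $h=(I+P)/\sqrt2$, with $P$ a skew-symmetric real Pauli matrix, and $\tau(h)=1/\sqrt2>2/3$. Convolve the uniform measures on all the sets $\{I,h\}$, and take a high convolution power. The result is granular and has $\operatorname{gap}_7\ge1/2$, but the walk never leaves a finite group.

## 4. Beyond Degree Eight

This section proves Theorem 1.2. Suppose a vector in some representation is almost invariant under the walk. A fourth moment estimate shows that it cannot be almost invariant under an element at one particular distance from the identity. Commutators produce such an element from any almost-stabilizing element at moderate distance, and granularity supplies one of those.

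### 4.1. Notation

The upper bound in (a) is immediate, since the determinant does not occur in degree eight when $n>8$. The lower bounds are trivial if $\gamma=0$, so assume $\gamma>0$.

**Setup 4.1.** Fix an irreducible $\pi$ of degree at most $t$ with $\dim\pi>1$. Write $\|\widehat\mu(\pi)\|^2=1-\varepsilon$. Let $v$ be a unit eigenvector of $\widehat\mu(\pi)^*\widehat\mu(\pi)$ with eigenvalue $1-\varepsilon$. For $h\in O(n)$ put
$$d(h)=\|\pi(h)v-v\|,\qquad\delta(h)=1-\tau(h)=\frac{\|h-I\|_F^2}{2n}.$$
Let $r=\lceil5\gamma^{-1}\log n\rceil$. Let $W$ be a product of $r$ independent copies of $g^{-1}g'$, where $g,g'$ are independent with law $\mu$.

Since $1-\|\widehat\mu(\pi)\|\ge\varepsilon/2$, it suffices to bound $\varepsilon$ from below. Note that $d(hh')\le d(h)+d(h')$ and $d(h^{-1})=d(h)$. Also,

$$\mathbb E\,\pi(W)v=(1-\varepsilon)^rv,\qquad\mathbb E\,d(W)^2\le2r\varepsilon.\tag{1}$$

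The second and fourth tensor powers embed in the eighth, and $(1-\gamma)^{2r}\le n^{-10}$. Hence, for $k\in\{2,4,8\}$ and tensors $a,b$ of order $k$,

$$\big|\mathbb E\langle a,W^{\otimes k}b\rangle-\mathbb E_0\langle a,W^{\otimes k}b\rangle\big|\le n^{-10}\,|a|\,|b|,\tag{2}$$

where $\mathbb E_0$ means that $W$ is replaced by a Haar matrix.

Give $\mathfrak{so}(n)$ the norm $|A|^2=\frac12\|A\|_F^2$. The $E_{ab}$ with $a<b$ form an orthonormal basis of size $D=\binom n2$. Let $L(A)=-i\,\mathrm d\pi(A)$, which is Hermitian, and let $L_{ab}=L(E_{ab})$. By Schur's lemma,
$$\sum_{a<b}L_{ab}^2=Ds\,I$$
for some number $s$. The smallest nonzero eigenvalue of the Laplacian on $SO(n)$ is $n-1$, so $Ds\ge n-1$. On a $k$-th tensor power, Minkowski's inequality over the $k$ factors gives $\sqrt{Ds}\le k\sqrt{n-1}$. Thus

$$2\le ns\le2t^2.\tag{3}$$

### 4.2. A fourth moment estimate in every representation

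Let $A\in\mathfrak{so}(n)$ be conjugate to $\sum_ia_iE_{2i-1,2i}$, and put $\sigma^2=s\sum_ia_i^2$. Let $\xi$ be a real random variable whose conditional law given $W$ is the spectral measure of $L(WAW^T)$ at $v$.

**Lemma 4.2.** One has $\mathbb E\xi^2\ge0.99\,\sigma^2$ and $\mathbb E\xi^4\le\sigma^2\max_ia_i^2+361\,\sigma^4$.

*Proof.* First let $W$ be Haar distributed. By Schur's lemma, $\xi$ is then a uniformly chosen eigenvalue of $L(A)$. So it has the law of $\sum_ia_iw_i$, where $(w_i)$ is a uniformly chosen joint eigenvalue of the commuting operators $L_{2i-1,2i}$. The $w_i$ are integers, and their law is invariant under permutations and sign changes.

Let $\overline{\operatorname{tr}}$ be the normalized trace. Then $\mathbb Ew_1^2=\overline{\operatorname{tr}}\,L_{12}^2=s$. With $q=\mathbb Ew_1^4$ and $z=\mathbb Ew_1^2w_2^2$,
$$\mathbb E_0\xi^2=\sigma^2,\qquad\mathbb E_0\xi^4=q\sum_ia_i^4+3z\sum_{i\ne j}a_i^2a_j^2.$$

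In the identity $Ds^2=\sum_{a<b}\overline{\operatorname{tr}}(L_{12}^2L_{ab}^2)$ every term is nonnegative, and $\binom{n-2}2$ of the terms equal $z$. Hence $z\le2s^2$.

To bound $q$, decompose $\pi$ under $\mathfrak{so}(4)=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$. On an irreducible component with spins $j\ge j'$, one has $w_1=u+u'$ and $w_2=\pm(u-u')$. Here $u$ and $u'$ are independent and uniform on $\{-j,\dots,j\}$ and $\{-j',\dots,j'\}$. If $j\le1/2$, then $w_1^4=w_1^2$. If $j\ge1$, then $w_1^4\le16j^4$, while
$$\mathbb E(u^2-u'^2)^2\ge\operatorname{Var}(u^2)=\frac{j(j+1)(4j(j+1)-3)}{45}\ge\frac{4j^4}{45}.$$
Averaging over the components gives $q\le s+180z\le s+360s^2$. Therefore
$$\mathbb E_0\xi^4\le\sigma^2\max_ia_i^2+360\sigma^4.$$

Now return to the actual law of $W$. For $k=2,4$, the number $\langle v,L(WAW^T)^kv\rangle$ is a linear functional of $(WAW^T)^{\otimes k}$. The squared norm of this functional is at most
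$$\sum_{\alpha_1,\dots,\alpha_k}\|L_{\alpha_1}\cdots L_{\alpha_k}v\|^2=(Ds)^k,$$
where each $\alpha_i$ runs over the pairs $a<b$. By (2),
$$|\mathbb E\xi^k-\mathbb E_0\xi^k|\le n^{-10}D^{k/2}\sigma^k\le n^{-6}\sigma^k,$$
and the lemma follows. ∎

The relative error in the last display does not depend on $\pi$. This is why a single degree can control all the others.

**Corollary 4.3.** If $h\in SO(n)$ and $ns\,\delta(h)\le1/2000$, then $ns\,\delta(h)\le C(d(h)^2+r\varepsilon)$.

*Proof.* Write $h=e^A$ with principal rotation angles $a_i$, so that $a_i^2<10$. Since $n\delta(h)=2\sum_i(1-\cos a_i)$,
$$ns\,\delta(h)\le\sigma^2\le\tfrac52\,ns\,\delta(h)\le\tfrac1{800}.$$
The inequality $2(1-\cos x)\ge x^2-x^4/12$ and Lemma 4.2 give
$$\mathbb E\,d(WhW^{-1})^2=2\,\mathbb E(1-\cos\xi)\ge\sigma^2\Big(0.99-\frac{10}{12}-\frac{361}{9600}\Big)\ge\frac{\sigma^2}{10}.$$
Now use $d(WhW^{-1})\le d(h)+2d(W)$ and (1). ∎

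### 4.3. Reaching a prescribed scale

**Lemma 4.4.** There is an absolute constant $b\ge1$ with the following property. Let $h_1,h_2\in O(n)$ satisfy $0<\delta(h_i)\le1/3$, and put $\beta_i=1-\tau(h_i)^2$. Each of the two conditions

(i) $e^{-b}\,\delta(h_1)\delta(h_2)\le\delta(h)\le e^{b}\,\delta(h_1)\delta(h_2)$,

(ii) $|\delta(h)-\beta_1\beta_2|\le n^{-1/2}$

is satisfied by some $h\in SO(n)$ with $d(h)\le2d(h_1)+2d(h_2)+C\sqrt{r\varepsilon}$.

*Proof.* Let $h$ be the group commutator of $h_1$ and $Wh_2W^T$. Then $h\in SO(n)$ and $d(h)\le2d(h_1)+2d(h_2)+4d(W)$. Put $B_i=h_i-\tau(h_i)I$, so that $\operatorname{tr}B_i=0$ and $\|B_i\|_F^2=n\beta_i$. With $[\cdot,\cdot]$ the matrix bracket,
$$\delta(h)=F(W):=\frac1{2n}\big\|[B_1,WB_2W^T]\big\|_F^2.$$

*The Haar mean.* The traceless symmetric matrices and the skew-symmetric matrices are inequivalent irreducible representations of $SO(n)$. Their dimensions are $D_\pm=n^2/2+O(n)$. Let $B_2^\pm$ be the components of $B_2$ in these two spaces. Let $t_\pm$ be the squared Hilbert–Schmidt norms of $[B_1,\cdot\,]$ restricted to them. Expanding in matrix units gives
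$$t_++t_-=2n\|B_1\|_F^2,\qquad t_+-t_-=2\|B_1\|_F^2-2\operatorname{tr}(B_1^2).$$
So $t_\pm=(n+O(1))\|B_1\|_F^2$. By Schur orthogonality, the mean of $F$ on either component of $O(n)$ is
$$\mathbb E_0F=\frac1{2n}\sum_\pm\frac{t_\pm\|B_2^\pm\|_F^2}{D_\pm}=(1+O(1/n))\,\beta_1\beta_2.$$

*The Haar variance.* Put $B=WB_2W^T$. The derivative of $F$ in the direction $A\in\mathfrak{so}(n)$ is $n^{-1}\langle[B_1,B],[B_1,[A,B]]\rangle_F$. Hence
$$|\nabla F|^2\le\frac{64}{n}\,F\,\|B_1\|^2\|B_2\|^2.$$
Moreover $\|B_i\|^2\le\min\{4,n\beta_i\}$. The Poincaré inequality on each component, with constant $1/(n-1)$, gives
$$\operatorname{Var}_0F\le C\beta_1\beta_2\min\{n^{-2},\beta_1\beta_2\}.$$

*The actual law of $W$.* The function $F$ is a linear functional of $B^{\otimes2}$ of norm at most $2n\beta_1$, and $|B_2^{\otimes2}|=n\beta_2$. By (2), passing from $\mathbb E_0$ to $\mathbb E$ changes the mean of $F$ by $O(n^{-8}\beta_1\beta_2)$. It changes the mean of $F^2$ by $O(n^{-6}\beta_1^2\beta_2^2)$. Thus
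$$\mathbb EF=(1+O(1/n))\beta_1\beta_2,\qquad\mathbb EF^2\le C\beta_1^2\beta_2^2,\qquad\mathbb E(F-\beta_1\beta_2)^2\le Cn^{-2}.$$

Recall that $\delta(h_i)\le\beta_i\le2\delta(h_i)$. By the Paley–Zygmund and Markov inequalities, (i) holds with probability at least $c$ for a suitable $b$. By Chebyshev's inequality, so does (ii). By (1), either event meets $\{d(W)\le C\sqrt{r\varepsilon}\}$ once $C$ is large. ∎

**Proposition 4.5.** If $h\in O(n)$ and $0<\delta(h)\le1/3$, then
$$\delta(h)^2\le C\,\big(d(h)^2+r\varepsilon\big)\log^6(2000\,ns).$$

*Proof.* Put $\Lambda=d(h)+\sqrt{r\varepsilon}$ and $\delta_*=e^{-4b}$.

*Step 1: a starting element.* There is $h_0\in SO(n)$ with
$$c\,\delta(h)^2\le\delta(h_0)\le\delta_*,\qquad d(h_0)\le C\Lambda.$$
If $\delta(h)<\delta_*$, apply Lemma 4.4(i) to the pair $(h,h)$. Otherwise apply Lemma 4.4(ii) to this pair. For $\delta\le1/3$,
$$\tfrac{25}{9}\delta^2\le\delta^2(2-\delta)^2\le\tfrac{25}{27}\delta.$$
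So, for $n\ge n_0$, a value $\delta\in[\delta_*,1/3]$ is replaced by one in $[\delta^2,0.95\,\delta]$. A bounded number of repetitions reaches $[\delta_*^2,\delta_*)$.

*Step 2: doubling.* Write $\ell(\cdot)=\log(1/\delta(\cdot))$. Obtain $h_{j+1}$ from the pair $(h_j,h_j)$ by Lemma 4.4(i), and put $\ell_j=\ell(h_j)$. Then $\ell_0\ge4b$ and $|\ell_{j+1}-2\ell_j|\le b$. Consequently the $\ell_j$ increase, $\ell_j\ge2^j$, and $d(h_j)\le C4^j\Lambda$.

*Step 3: a greedy expansion.* Let $K=\log(2000\,ns)$. Start with $y=h_0$, and repeat the following while $R=K-\ell(y)$ is positive. Let $j$ be the largest index with $\ell_j\le R$, or $j=0$ if there is none. Replace $y$ by the element that Lemma 4.4(i) gives for the pair $(y,h_j)$.

The new remainder $R'$ is within $b$ of $R-\ell_j$. In particular $\ell(y)$ increases, so the lemma remains applicable. Moreover:

- If $R\ge\ell_0$, then $R<2\ell_j+b$, and so $R'-3b\le(R-3b)/2$.
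- If $R<\ell_0$, then $R'\le b$.
- If $R\le b$, then $R'<0$.

The procedure therefore stops after at most $\log_2K+4$ rounds, with $K\le\ell(y)\le K+\ell_0+b$. Every index used has $2^j\le K$, so one round increases $d(y)$ to at most $2d(y)+CK^2\Lambda$. At the end, $y\in SO(n)$ and
$$d(y)\le CK^3\Lambda,\qquad c\,\delta(h)^2\le ns\,\delta(y)\le\tfrac1{2000}.$$
Apply Corollary 4.3 to $y$. ∎

### 4.4. The use of granularity

**Lemma 4.6.** If $\mu$ is granular, there is $h\in O(n)$ with $0.08\le\delta(h)\le1/3$ and $d(h)\le C\sqrt{r\varepsilon}$.

*Proof.* Let $\rho(x,x')=\|x-x'\|_F/\sqrt n$. This metric is invariant under inversion and under translations on both sides, and $\rho(x,x')^2=2\delta(x^{-1}x')$. By granularity, $W=x_1\cdots x_J$ with independent factors whose supports have $\rho$-diameter at most $\sqrt{2/3}$. Put
$$P_j=x_1\cdots x_j,\qquad v_j=\mathbb E\,\pi(x_{j+1}\cdots x_J)v,\qquad u=\sqrt{8r\varepsilon}.$$

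The vectors $\pi(P_j)v_j$ form a martingale from $v_0$ to $\pi(W)v$. By (1),
$$\mathbb E\|\pi(W)v-v_0\|^2=1-\|v_0\|^2\le2r\varepsilon.$$
So Doob's inequality shows that, with probability at least $3/4$,

$$\max_j\|\pi(P_j)v_j-v_0\|\le u.\tag{4}$$

Let primes denote an independent copy. By (2),
$$\mathbb E\,\tau(W^TW')^2=n^{-2}\|\mathbb EW^{\otimes2}\|_F^2\le2n^{-2}.$$
Hence there is an outcome in which both copies satisfy (4) and $\rho(W,W')\ge1$. Fix it, and let $j$ be the first index with $\rho(P_j,P_j')\ge0.4$.

If $\rho(x_j,x_j')\le0.4$, put $(a,a')=(P_j,P_j')$. Then $\rho(a,a')\le0.8$ by the triangle inequality. Otherwise put $(a,a')=(x_j,x_j')$. In both cases
$$0.4\le\rho(a,a')\le\sqrt{2/3},\qquad\|\pi(a)v_j-\pi(a')v_j\|\le4u.$$
In the first case the last bound is immediate from (4). In the second, $\|\pi(x_j)v_j-v_{j-1}\|$ is the norm of a martingale increment, so it is at most $2u$, and the same holds for $x_j'$.

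Finally,
$$\mathbb E\|\pi(x_{j+1}\cdots x_J)v-v_j\|^2=1-\|v_j\|^2\le1-\|v_0\|^2.$$
So some $y\in O(n)$ has $\|\pi(y)v-v_j\|\le u$. The element $h=y^{-1}a^{-1}a'y$ satisfies $\delta(h)=\rho(a,a')^2/2$ and $d(h)\le6u$. ∎

*Proof of Theorem 1.2.* (a) Lemma 4.6 and Proposition 4.5 give

$$\varepsilon\ge\frac{c}{r\log^6(2000\,ns)}.\tag{5}$$

The claim follows from (3) and the definition of $r$.

(b) If $s\le1$, use (5). Suppose $s>1$. A step can be written as $S_0S_1e^{\theta A}$ with $A=S_1^{-1}E_{12}S_1$. Let $\Pi_A$ be the orthogonal projection onto $\ker L(A)$. Averaging first over $\theta$ shows that $1-\varepsilon\le\mathbb E\|\Pi_Av\|^2$. So some fixed conjugate $A$ of $E_{12}$ has $\|v-\Pi_Av\|^2\le\varepsilon$.

For this $A$, Lemma 4.2 applies with $\sigma^2=s$ and $\max_ia_i^2=1$. By the Cauchy–Schwarz inequality and (1),
$$\frac1{400}\le\frac{(\mathbb E\xi^2)^2}{\mathbb E\xi^4}\le\mathbb P(\xi\ne0)=\mathbb E\|(I-\Pi_A)\pi(W)^{-1}v\|^2\le6r\varepsilon.$$

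(c) One has $\mathbb E\|\pi(g)v-\widehat\mu(\pi)v\|^2=\varepsilon$, and the same holds for $g'$. Hence $\mathbb E\,d(g^{-1}g')^2\le4\varepsilon$. Some outcome $h=g^{-1}g'$ therefore satisfies $\eta\le\delta(h)\le1/3$ and $d(h)^2\le4\varepsilon/p$. Apply Proposition 4.5 and (3). ∎

## 5. Mixing Times

Let $H$ be Haar distributed on $SO(n)$ and independent of the walk. The target is the law of $X_kH$, which is uniform given the determinant. It is Haar measure on $SO(n)$ if the steps lie in $SO(n)$. It is Haar measure on $O(n)$ if the determinant of a step is a fair sign.

### 5.1. Weak-$^*$ mixing

Let $\mathcal W$ be the $L^1$ Wasserstein distance for the unnormalized Frobenius norm.

**Corollary 5.1.** Let $\mu$ be granular with $\gamma>0$, and let $0<\eta<1$. Then $\mathcal W(X_k,X_kH)\le\eta$ for all $k\ge C\gamma^{-1}n^2\log^8(n/\eta)$.

*Proof.* Let $t=\lceil Cn^3\eta^{-2}\log(n/\eta)\rceil$. Consider the polynomial
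$$\phi(g)=\Big(\frac{1+\tau(g)}2\Big)^t=\Big(1-\frac{\|g-I\|_F^2}{4n}\Big)^t,$$
and let $Z$ be its Haar integral. Let $Y$ have density $\phi/Z$, independently of everything else.

A volume packing argument in $\mathbb R^{n^2}$ shows that a Frobenius ball of radius $x\le1$ in $O(n)$ has Haar measure at least $(x/(3\sqrt n))^{n^2}$. Therefore
$$Z\ge\Big(1-\frac{x^2}{4n}\Big)^t\Big(\frac{x}{3\sqrt n}\Big)^{n^2}.$$
First take $x=\eta/16$. Outside the ball of radius $2x$ around $I$,
$$\phi/Z\le e^{-3tx^2/(4n)}(3\sqrt n/x)^{n^2}\le x/\sqrt n.$$
Hence $\mathbb E\|Y-I\|_F\le4x=\eta/4$. Next take $x=t^{-1/2}$. This gives $\|\phi/Z\|_2^2\le1/Z\le2(3\sqrt{nt})^{n^2}$.

By Plancherel's theorem, the densities of $X_kY$ and $X_kYH$ differ in $L^2$ by at most $(1-\operatorname{gap}_t)^kZ^{-1/2}$. Also $X_kYH$ and $X_kHY$ have the same law, and the diameter of $O(n)$ is $2\sqrt n$. So
$$\mathcal W(X_k,X_kH)\le\frac\eta2+\sqrt n\,(1-\operatorname{gap}_t)^kZ^{-1/2}.$$
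Theorem 1.2(a) finishes the proof. ∎

### 5.2. Total variation

The next result does not require granularity. Its proof uses only the fourth tensor power.

**Theorem 5.2.** Suppose that $\mu$ has $m\ge1$ orthogonal angles and that $\gamma>0$. Let $0<\eta<1$. The total variation distance between $X_k$ and $X_kH$ is at most $\eta$ for all
$$k\ge C\,\frac{n^2}{m\gamma}\,\log\frac{n}{\gamma\eta}.$$

*Proof.* For one step $g$, put $x_i=(\partial g/\partial\theta_i)g^{-1}$. These vectors are orthonormal in $\mathfrak{so}(n)$, and $x_i$ does not depend on $\theta_i$. Let $\Pi$ be the projection onto their span, and let $T=(I-\Pi)\operatorname{Ad}_g$. With $T_j$ the operator of the $j$-th step, define
$$\alpha_k=\mathbb E\|T_k\cdots T_1\|_F^2.$$

*Step 1: decay of $\alpha_k$.* Let $J$ be an operator on $\mathfrak{so}(n)$ with $\|J\|_F=1$, and write $J=aI+J_0$ with $\operatorname{tr}J_0=0$. Put
$$Y=\operatorname{Ad}_gJ\operatorname{Ad}_g^T,\qquad Z=(I-\Pi)Y(I-\Pi)=TJT^T.$$
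The map $Y\mapsto Z$ is an orthogonal projection, so
$$\lambda:=1-\|\mathbb EZ\|_F^2=\mathbb E\|Y-Z\|_F^2+\mathbb E\|Z-\mathbb EZ\|_F^2.$$
Operators on $\mathfrak{so}(n)$ are tensors of order four, and the invariant ones are the scalars. Hence
$$\gamma\|J_0\|_F^2\le\mathbb E\|Y-\mathbb EY\|_F^2\le\mathbb E\|Y-\mathbb EZ\|_F^2\le2\lambda.$$
Also $\|Y-Z\|_F\ge|a|\sqrt m-\|J_0\|_F$, which gives $a^2m\le6\lambda/\gamma$. Since $1=a^2D+\|J_0\|_F^2$ and $m\le D$, it follows that $\lambda\ge m\gamma/(8D)$. Iterating the map $J\mapsto\mathbb E\,TJT^T$ from $J=I$ and taking the trace yields

$$\alpha_k\le D\exp\Big(-\frac{km\gamma}{16D}\Big).\tag{6}$$

*Step 2: contraction of entropy.* Let $f$ be a smooth positive density. Define $\nabla f(y)\in\mathfrak{so}(n)$ by $\langle\nabla f(y),A\rangle=\frac{d}{du}f(e^{uA}y)|_{u=0}$. Put $f_k(y)=\mathbb Ef(X_k^{-1}y)$ and $\zeta=\operatorname{Ad}_g\nabla f(g^{-1}y)$. Then
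$$\nabla f_1(y)=\mathbb E\zeta,\qquad\partial_{\theta_i}f(g^{-1}y)=-\langle\zeta,x_i\rangle.$$
Integrating over $\theta_i$ gives $\mathbb E\langle\zeta,x_i\rangle x_i=0$. Thus $\nabla f_1(y)=\mathbb E\,T\nabla f(g^{-1}y)$, and by induction
$$\nabla f_k(y)=\mathbb E\big[T_k\cdots T_1\nabla f(X_k^{-1}y)\big].$$
By the Cauchy–Schwarz inequality, the Fisher information $\mathcal I(f)=\int|\nabla f|^2/f$ satisfies $\mathcal I(f_k)\le\alpha_k\mathcal I(f)$.

Let $\bar f$ be the average of $f$ on each component of $O(n)$. De Bruijn's identity reads
$$\operatorname{Ent}(f):=\int f\log(f/\bar f)=\int_0^\infty\mathcal I(e^{u\Delta}f)\,du.$$
The heat semigroup commutes with translations, so

$$\operatorname{Ent}(f_k)\le\alpha_k\operatorname{Ent}(f)\le\alpha_k\log\|f\|_\infty.\tag{7}$$

By approximation, (7) holds for every bounded density.

*Step 3: a bounded density.* Let $\mathcal E$ be the event $\|T_k\cdots T_1\|_F\le1/2$, so that $\mathbb P(\mathcal E^c)\le4\alpha_k$. The matrix $X_k$ depends on $K=km$ angles. Put $y_i=(\partial X_k/\partial\theta_i)X_k^{-1}$, and let $\Pi_j'$ be the projection onto the $m$ orthonormal vectors $y_i$ belonging to step $j$. Then
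$$T_k\cdots T_1=(I-\Pi_k')\cdots(I-\Pi_1')\operatorname{Ad}_{X_k}.$$
On $\mathcal E$, telescoping gives $|A|/2\le\sum_j|\Pi_j'A|$ for every $A$. Hence $\sum_i\langle A,y_i\rangle^2\ge|A|^2/(4k)$. By the Cauchy–Binet formula, some $D$ of the vectors $y_i$ have a determinant of modulus at least $(4kK)^{-D/2}\ge(2K)^{-D}$.

Partition $\mathcal E$ into at most $K^D$ pieces according to the first such set of indices. For one piece, fix all the randomness except those $D$ angles. The entries of $X_k$ are then polynomials of degree at most $D$ in the $D$ cosines and $D$ sines.

Near a given point of $O(n)$, some $D$ matrix entries are local coordinates. Every nondegenerate preimage of that point is thus a nonsingular solution of $D$ equations of degree at most $D$, together with $D$ circle equations. By Bézout's theorem there are at most $(2D)^D$ such preimages.

The Riemannian volume of $O(n)$ is $2\prod_{j=1}^{n-1}|\mathbb S^j|\le2(2\pi)^D$. Apply the change of variables formula and sum over the pieces. This shows that the measure $\mathbb P(\mathcal E,\,X_k\in\cdot\,)$ has Haar density at most $2(4DK^2)^D$.

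*Step 4: conclusion.* Suppose $\alpha_k\le1/8$. Apply (7), for $k$ further steps, to the density of $X_k$ conditioned on $\mathcal E$. By Pinsker's inequality, the distance between $X_{2k}$ and $X_{2k}H$ is at most
$$4\alpha_k+\sqrt{C\alpha_kD\log(DK)}.$$
By (6), this is at most $\eta$ for $k=\lceil Cn^2(m\gamma)^{-1}\log(n/(\gamma\eta))\rceil$ with $C$ large. The distance does not increase afterwards. ∎

## 6. Samplers with Random Signed Permutations

Let $\mathcal S$ be the group of signed permutation matrices with an even number of minus signs. For independent steps $g,g'$, put

$$\kappa=1-\frac1n\,\mathbb E\sum_{a,b}(g^Tg')_{ab}^4 .$$

This is the mean of a variable with values in $[0,1]$. It can be estimated to a fixed accuracy from a number of samples that does not depend on $n$.

**Theorem 6.1.** If $\mu$ is invariant under right multiplication by $\mathcal S$, then $c\kappa\le\gamma\le2\kappa$.

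*Proof.* Let $k\in\{4,8\}$, and let $p$ be a partition of $\{1,\dots,k\}$ into $|p|$ blocks of even size. Put
$$f_p=n^{-|p|/2}\sum e_{i_1}\otimes\cdots\otimes e_{i_k},$$
where the sum is over the indices that are constant on each block. Since $n>8$, these unit vectors span the $\mathcal S$-invariant tensors of order $k$. Those with $p$ a pairing span the $O(n)$-invariant tensors.

The operator $K_k=\mathbb E(g^Tg')^{\otimes k}$ is positive semidefinite, and its range consists of $\mathcal S$-invariant tensors. Also $K_k^j=\mathbb EW_j^{\otimes k}$, where $W_j$ is a product of $j$ independent copies of $g^Tg'$.

*Order four.* The only $f_p$ that is not a pairing is $f=n^{-1/2}\sum_ae_a^{\otimes4}$. The Haar mean of $\langle f,W^{\otimes4}f\rangle=\frac1n\sum_{a,b}W_{ab}^4$ is $3/(n+2)$. So the component of $f$ orthogonal to the pairings has squared norm $\omega=(n-1)/(n+2)$. This component is an eigenvector of $K_4$; call its eigenvalue $1-\kappa'$. Then

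$$1-\frac1n\mathbb E\sum_{a,b}(W_j)_{ab}^4=\omega\big(1-(1-\kappa')^j\big).\tag{8}$$

Taking $j=1$ gives $\kappa=\omega\kappa'$. Hence $\gamma\le1-\sqrt{1-\kappa'}\le2\kappa$. For the lower bound, assume $\kappa>0$ and take $j=\lceil1/\kappa'\rceil$. The right side of (8) is then at least $0.6$.

*Order eight.* Mingo and Speicher (2012) prove the following bound. Take a connected multigraph without bridges, and attach an $n\times n$ matrix of norm at most one to each edge. Sum the product of the corresponding matrix entries over all labelings of the vertices by $\{1,\dots,n\}$. The sum has modulus at most $n$.

For $U\in O(n)$, the number $n^{(|p|+|p'|)/2}\langle f_p,U^{\otimes8}f_{p'}\rangle$ is a sum of this form for a bipartite multigraph on the blocks of $p$ and $p'$. All degrees are even, so there are no bridges. The number of components is $|p\vee p'|$. For $p\ne p'$ it follows that
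$$|\langle f_p,U^{\otimes8}f_{p'}\rangle|\le n^{|p\vee p'|-(|p|+|p'|)/2}\le n^{-1/2}.$$
The case $U=I$ shows that the $f_p$ are orthonormal up to $O(n^{-1/2})$. If $p$ is not a pairing, then
$$0\le\langle f_p,U^{\otimes8}f_p\rangle=\prod_{B\in p}\frac1n\sum_{a,b}U_{ab}^{|B|}\le\frac1n\sum_{a,b}U_{ab}^4 .$$

Let $u=\sum_pc_pf_p$ be a unit vector orthogonal to the pairings. Then $\sum_p|c_p|^2=1+O(n^{-1/2})$, and $c_p=O(n^{-1/2})$ for every pairing. The preceding bounds and (8) give
$$\langle u,K_8^ju\rangle\le0.4+O(n^{-1/2})\le\tfrac12.$$
Thus $(1-\gamma)^{2j}\le1/2$, and so $\gamma\ge c/j\ge c\kappa$. ∎

**Example 6.2.** Fix any $U\in O(n)$, and let a step be $PUP'$, where $P,P'$ are independent uniform signed permutation matrices. Put $\kappa_0=1-\frac1n\sum_{a,b}U_{ab}^4$, which is at most $1-1/n$. In the notation above, $1-\kappa'=(1-\kappa_0/\omega)^2$, so $\kappa$ is comparable to $\kappa_0$. Theorems 1.2 and 6.1 give, for all $t\ge8$,
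$$\frac{c\,\kappa_0}{\log n\,\log^6t}\le\operatorname{gap}_t\le C\kappa_0 .$$
So the fourth powers of the entries of $U$ determine the rate of convergence in every degree, up to logarithms. For a normalized Hadamard matrix, $\kappa_0=1-1/n$.

**Corollary 6.3.** Let $\Theta$ be the output of the Jones–Osipov–Rokhlin sampler with $M$ sweeps.

(a) For every nontrivial irreducible representation $\pi$ of $O(n)$, one has $\|\mathbb E\,\pi(\Theta)\|\le e^{-cM/\log^7n}$.

(b) If $0<\eta<1$ and $M\ge Cn\log(n/\eta)$, then $\Theta$ is within $\eta$ of Haar measure on $O(n)$ in total variation.

*Proof.* Multiply $Q$ on the right by the sign change in coordinates $l,l+1$. This replaces $\theta_l$ by $\theta_l+\pi$ and, if $l>1$, replaces $\theta_{l-1}$ by $-\theta_{l-1}$. So the law of a sweep $QP$ is right invariant under $\mathcal S$.

To bound $\kappa$, fix a unit vector $w$ and compute $y=Q^Tw$ one rotation at a time, for $l=n-1,\dots,1$. Rotation $l$ pools the squares of the current coordinates $l$ and $l+1$. It leaves a fraction $\sin^2\varphi_l$ of the pool permanently in coordinate $l+1$, and it passes the rest to coordinate $l$. The angles $\varphi_l$ are independent and uniform.

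Hence $y_a^2=\sum_lw_l^2p_l(a)$ for random probability vectors $p_l$. Each of them satisfies $\sum_ap_l(a)^2\le\sin^4\varphi+\cos^4\varphi$, where $\varphi$ belongs to the first rotation that touches coordinate $l$. By convexity, $\mathbb E\sum_ay_a^4\le3/4$. Applying this to the columns of an independent sweep gives $\kappa\ge1/4$. Theorem 6.1 then gives $\gamma\ge c$.

A sweep is granular and has an angle, and its determinant is a fair sign. So (a) follows from Theorem 1.2(b).

The matrix $(\partial Q/\partial\theta_l)Q^{-1}$ lies in the span of the $E_{lb}$ with $b>l$. These spans are mutually orthogonal, so a sweep has $n-1$ orthogonal angles, as observed by Sepehri (2026). At least $M/2$ consecutive sweeps lie on one side of the Fourier factor, and Theorem 5.2 applies to them. Multiplication by the remaining independent factors cannot increase the distance to Haar measure. This proves (b). ∎

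## 7. Discussion

For granular walks in large dimension, a test of fixed degree and logarithmic sample size certifies a rate of weak-$^*$ mixing. When the step also contains uniform angles, the same test certifies a total variation mixing time. For the Jones–Osipov–Rokhlin sampler, the relaxation time is at most polylogarithmic in $n$, while the total variation mixing time lies between $n/2$ and $Cn\log n$ sweeps.

Three questions are left open.

1. Can the hypothesis on $\mu$ in Theorem 1.2 be removed? This would imply that no finite group in large dimension has the eighth moments of $O(n)$, which Guralnick and Tiep (2005) obtain from the classification of finite simple groups.
2. Is the factor $\log n$ necessary?
3. Can the dependence on $t$ be removed for finitely supported walks? This is a case of a question of Varjú (2013).
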